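\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A sharp threshold for removing the descent condition from the general
inertial smoothing proximal gradient algorithm for matrix rank minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

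\begin{abstract}
Zhang and Yang proposed a general inertial smoothing proximal gradient algorithm
(GIMSPG) for the capped-$\ell_1$ relaxation of matrix rank minimization with a
nonsmooth convex loss. They proved that the accumulation points of a certain
subsequence are lifted stationary, under a descent condition that keeps the
inertia below $1/2$ and ties the stepsize to the smoothness constant. We show
that this condition can be dropped if and only if the exponent $\sigma$ of the
smoothing rule exceeds $1/2$. For $\sigma>1/2$, every accumulation point of the
whole sequence is lifted stationary, for any inertia bounded away from $1$, any
bounded gradient extrapolation and any stepsize constant. No
Kurdyka--{\L}ojasiewicz property is assumed. For $\sigma\le1/2$, the same
conclusion holds under the original condition, in a larger region of constant
parameters, and for all the above parameters if the loss is semialgebraic.
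Finally, for every $\sigma\le1/2$ we construct a convex loss on which the
algorithm without inertia has a continuum of nonstationary accumulation points.
The construction works for every stepsize beyond the limit in our positive
result.
\end{abstract}

\noindent\textbf{Keywords:} Smoothing approximation, Proximal gradient method,
Inertia, Rank minimization, Sharp threshold

\section{Introduction}

Many recovery problems, matrix completion among them \cite{Recht}, ask for a
matrix of small rank that fits given data. A standard model is
\begin{equation}\label{rank}
\min_{X\in\R^{m\times n}}\ f(X)+\lambda\rank(X),
\end{equation}
where $m\ge n$, $\lambda>0$, and the loss $f:\R^{m\times n}\to[0,\infty)$ is
convex and may be nonsmooth. Yu and Zhang \cite{YZ} showed that, for small
$v>0$, problem \eqref{rank} has the same global minimizers as
\begin{equation}\label{prob}
\min_{X\in\R^{m\times n}}\ \F(X):=f(X)+\lambda\Phi(X),\qquad
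\Phi(X)=\sum_{i=1}^n\min\{1,\sigma_i(X)/v\}.
\end{equation}
They solved \eqref{prob} by a smoothing proximal gradient method. The vector
version of the model and the method is due to Bian and Chen \cite{BC}, and
extrapolation was added to it in \cite{ZYLZ}. The vector problem becomes convex
once the support is fixed. The matrix problem stays nonconvex when the rank is
fixed.

Following the scheme of Wu and Li \cite{WL}, Zhang and Yang \cite{ZY} introduced
the GIMSPG algorithm for \eqref{prob}. It has an inertial parameter $\alpha_k$,
a gradient extrapolation parameter $\beta_k$ and a stepsize $\mu_k/h_k$. The
smoothing parameter $\mu_k$ is kept while a decrease test succeeds, and is reset
to $\mu_0k^{-\sigma}$ otherwise. Let $\tilde L/\mu$ be the Lipschitz constant of
the smoothed gradient. Assumption 4 of \cite{ZY} requires, for some
$\varepsilon>0$,
\begin{equation}\label{ZYcond}
\begin{gathered}
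\alpha_k\ge0\text{ and }h_k>0\text{ are nonincreasing},\qquad \beta_k\in[0,1],
\qquad \beta_k\tilde L\le\alpha_kh_k,\\
(1-\beta_k)\tilde L\le
h_k\bigl(1-\alpha_k-(\alpha_k+\varepsilon)\mu_k/\mu_{k+1}\bigr).
\end{gathered}
\end{equation}
This makes GIMSPG a descent method, and it forces $\alpha_k<1/2$ and
$h_k\ge\tilde L$. The main theorem \cite[Theorem 2]{ZY} states that the
accumulation points of the subsequence indexed by
$\mathcal N^s=\{k:\mu_{k+1}\ne\mu_k\}$ are then lifted stationary.

Recent work on smoothing methods strengthens such conclusions by adding
hypotheses on the objective. Xu, Li and Pong \cite{XLP} proved convergence of
the iterates of the variable smoothing method of \cite{BW} under the
Kurdyka--{\L}ojasiewicz property. They use a prescribed schedule with exponent
in $(2/3,1)$ and the reciprocal of the Lipschitz constant as stepsize. Tao
proved convergence of full-splitting methods for definable data \cite{Tao1} and
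gave examples of nonconvergence \cite{Tao2}. Methods without descent have been
studied in subgradient theory. Davis and Drusvyatskiy \cite{DD} used the Moreau
envelope as a potential for weakly convex problems, and Mai and Johansson
\cite{MJ} extended this to momentum. Their results do not cover GIMSPG, because
$\Phi$ is not weakly convex and the stepsizes depend on the run. In particular,
$\sigma>1/2$ gives no a priori bound on $\sum\mu_k^2$.

In this paper we determine when a descent condition is needed. The assumptions
on the problem are those of \cite{ZY}, and the algorithm is unchanged. We allow
any $\alpha_k\in[0,\bar\alpha]$ with $\bar\alpha<1$, any bounded $\beta_k$, and
any $h_k$ between two positive constants.
\begin{enumerate}[(i)]
\item For every $\sigma\in(0,1)$, the number of singular values that are at
least $v$ is eventually constant, and the others tend to zero
(Theorem~\ref{thm:id}).
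\item For $\sigma>1/2$, every accumulation point of the whole sequence is lifted
stationary. For $\sigma\le1/2$ this remains true under \eqref{ZYcond}, under a
weaker condition for constant parameters, or for semialgebraic $f$
(Theorem~\ref{thm:main}). This contains \cite[Theorem 2]{ZY}.
\item For $\sigma\le1/2$, $\alpha_k=\beta_k=0$ and any constant $h<\tilde L/2$,
the conclusion can fail, even along $\mathcal N^s$ (Theorem~\ref{thm:ex}). It
always holds for $h>\tilde L/2$, so both thresholds are sharp.
\end{enumerate}
The example in (iii) builds on Whitney's function that is not constant on an arc
of critical points \cite{Whitney}. Pathological subgradient sequences for
general Lipschitz functions appear in \cite{DaDr,RZ}. Here the loss must be
convex, and the sequence must obey the adaptive smoothing rule.

Section~\ref{sec:pre} collects the preliminaries. Section~\ref{sec:conv} states
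the algorithm and proves (i) and (ii). Section~\ref{sec:ex} proves (iii), with
one construction deferred to the Appendix. Section~\ref{sec:concl} concludes.

\medskip\noindent\textbf{Notations.}
Matrices carry the trace inner product and the Frobenius norm. The singular
values are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, with the conventions
$\sigma_0(X)=\infty$ and $\sigma_{n+1}(X)=0$. The matrix $\mathscr D(x)$ is the
possibly rectangular diagonal matrix with diagonal $x$. We put
$\cR_p=\{X:\rank X\le p\}$, so that
$\dist(X,\cR_p)^2=\sum_{i>p}\sigma_i(X)^2$, and
$\mathcal N(X)=\{N:X^TN=0,\ NX^T=0\}$. We write $a_+=\max\{a,0\}$. The letters
$c,C$ denote positive constants that may change from line to line and do not
depend on iteration indices.

\section{Preliminaries}\label{sec:pre}

Let $\theta_1(t)=0$ and $\theta_2(t)=t/v-1$. Let $\mathcal D(t)$ be the set of
indices that attain $\max\{\theta_1(t),\theta_2(t)\}$.

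\begin{definition}[\cite{YZ}]
A matrix $X$ is a \emph{lifted stationary point} of \eqref{prob} if there are a
singular value decomposition $X=U\mathscr D(\sigma(X))V^T$, indices
$d_i\in\mathcal D(\sigma_i(X))$ and a vector
$z\in\partial\|\cdot\|_1(\sigma(X))$ such that
$U\mathscr D(g)V^T\in\partial f(X)$, where
$g_i=\lambda\theta'_{d_i}(\sigma_i(X))-\lambda z_i/v$.
\end{definition}

The following assumptions of \cite{ZY} hold throughout.

\begin{assumption}\label{A1}
The loss $f$ is $L_f$-Lipschitz.
\end{assumption}
\begin{assumption}\label{A2}
$\eta:=\lambda/v-L_f>0$.
\end{assumption}
\begin{assumption}\label{A3}
The function $\F$ has bounded sublevel sets.
\end{assumption}

\begin{lemma}\label{lem:stat}
Let $\rank X=r$. Then
\begin{equation}\label{normal}
|\ip{N}{P-X}|\le\frac{\|N\|}{2\sigma_r(X)}\|P-X\|^2
\qquad(N\in\mathcal N(X),\ P\in\cR_r).
\end{equation}
Moreover, $X$ is lifted stationary if and only if $\sigma_r(X)\ge v$ and, for
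some $C$,
\begin{equation}\label{minorant}
f(P)\ge f(X)-C\|P-X\|^2\qquad(P\in\cR_r).
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{normal}, let $r\ge1$, $N\ne0$ and $t=\pm\sigma_r(X)/\|N\|$. By the
Eckart--Young theorem, $X$ is a nearest point of $\cR_r$ to $X+tN$. Expanding
$\|tN\|^2\le\|X+tN-P\|^2$ gives the claim.

Let $X$ be lifted stationary and $i\le r$. Then $z_i=1$, and $d_i=1$ would give
$|g_i|=\lambda/v>L_f$. Hence $d_i=2$, $\sigma_i(X)\ge v$ and $g_i=0$. So
$\partial f(X)$ meets $\mathcal N(X)$, and \eqref{normal} yields
\eqref{minorant}.

Conversely, near $X$ the set $\cR_r$ is a smooth manifold whose normal space at
$X$ is $\mathcal N(X)$. The first-order condition for \eqref{minorant} gives
$G\in\partial f(X)\cap\mathcal N(X)$. In a suitable singular value decomposition
of $X$ we have $G=U\mathscr D(g)V^T$ with $g_i=0$ for $i\le r$. Take $d_i=2$,
$z_i=1$ for $i\le r$, and $d_i=1$, $z_i=-vg_i/\lambda\in[-1,1]$ for $i>r$.
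\end{proof}

For $0\le p\le n$ define the Lipschitz function
$\Phi_p(X)=p+v^{-1}\sum_{i>p}\sigma_i(X)$. Then $\Phi\le\Phi_p$, with equality
at $X$ if exactly $p$ singular values of $X$ are at least $v$.

\begin{lemma}[\cite{YZ}]\label{lem:prox}
Let $W=U\mathscr D(w)V^T$ be a singular value decomposition and $t>0$. Put
$x_i=w_i$ for $i\le p$ and $x_i=(w_i-t\lambda/v)_+$ for $i>p$. Then
$U\mathscr D(x)V^T$ minimizes $\lambda\Phi_p(X)+\|X-W\|^2/(2t)$.
\end{lemma}

\begin{proof}
Use $\|X-W\|\ge\|\sigma(X)-w\|$ and minimize over each singular value
separately. The minimizer $x$ is nonincreasing, so the bound is attained.
\end{proof}

\section{The GIMSPG algorithm and its convergence analysis without
descent}\label{sec:conv}

\begin{definition}\label{def:smooth}
A function $\tilde f:\R^{m\times n}\times[0,\bar\mu]\to\R$ is a \emph{smoothing
function} of $f$, with constants $\kappa$ and $\tilde L$, if
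\begin{enumerate}[(i)]
\item $\tilde f(\cdot,0)=f$ and
$|\tilde f(X,\mu)-\tilde f(X,\mu')|\le\kappa|\mu-\mu'|$ for all $X,\mu,\mu'$;
\item for $\mu>0$, the function $\tilde f(\cdot,\mu)$ is convex and has an
$\tilde L/\mu$-Lipschitz gradient.
\end{enumerate}
\end{definition}

These conditions imply
\begin{equation}\label{subgrad}
\ip{\nabla\tilde f(Z,\mu)}{P-Z}\le f(P)-f(Z)+2\kappa\mu\qquad\text{for all }P,Z.
\end{equation}
The two limit conditions listed in \cite{ZY} follow from (i) and
\eqref{subgrad}, so the definitions agree. Letting $P$ tend to infinity in
\eqref{subgrad} gives $\|\nabla\tilde f(Z,\mu)\|\le L_f$.

Write $\tF=\tilde f+\lambda\Phi$ and $\Delta_k=X^k-X^{k-1}$. The auxiliary
sequence of \cite{ZY} is
\[
H_k=\tF(X^k,\mu_{k-1})+\kappa\mu_{k-1}
+\frac{\alpha_kh_k}{2\mu_k}\|\Delta_k\|^2 .
\]

\begin{assumption}[Parameters]\label{A4}
$0\le\alpha_k\le\bar\alpha<1$, $\sup|\beta_k|<\infty$, and
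$0<\inf h_k\le\sup h_k<\infty$.
\end{assumption}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (GIMSPG \cite{ZY}). Choose $X^{-1}=X^0$,
$\mu_{-1}=\mu_0\in(0,\bar\mu]$, $\sigma\in(0,1)$ and $\gamma>0$. For
$k=0,1,\dots$ do the following.
\begin{description}
\item[Step 1.] Let $r_k$ be the number of indices $i$ with $\sigma_i(X^k)\ge v$.
\item[Step 2.] Put $t_k=\mu_k/h_k$, $Y^k=X^k+\alpha_k\Delta_k$,
$Z^k=X^k+\beta_k\Delta_k$, $G^k=\nabla\tilde f(Z^k,\mu_k)$ and $W^k=Y^k-t_kG^k$.
Let $X^{k+1}$ be given by Lemma~\ref{lem:prox} with $(W,t,p)=(W^k,t_k,r_k)$.
\item[Step 3.] Set $\mu_{k+1}=\mu_k$ if this value gives
$H_{k+1}-H_k\le-\gamma\mu_k^2$. Otherwise set
$\mu_{k+1}=\mu_0(k+1)^{-\sigma}$.
\end{description}
\hrule\medskip

\begin{remark}\label{rem:ZY}
In \cite{ZY}, $\Phi_{r_k}$ is written $\Phi^{d^k}$ and $\gamma$ is written
$\alpha$. The test stated there involves $\mu_{k+1}$, and Step 3 evaluates it at
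the value being tested. Condition \eqref{ZYcond} gives $\alpha_k<1/2$. Adding
its last two inequalities gives $\tilde L\le h_k\le h_0$ and
$\mu_{k+1}\ge\varepsilon\mu_k$. Thus \eqref{ZYcond} implies Assumption~\ref{A4}.
\end{remark}

Assumption~\ref{A4} is in force for the rest of this section. Put
$N^k=(W^k-X^{k+1})/t_k$ and $D^k=G^k+N^k$. The singular values of $N^k$ are at
most $\lambda/v$, so
\begin{equation}\label{rec}
\Delta_{k+1}=\alpha_k\Delta_k-t_kD^k,\qquad\|D^k\|\le C .
\end{equation}
We remove the inertia by a variable-coefficient form of the shift used in
\cite{GFJ,MJ}. The numbers $\omega_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j$ are
bounded and satisfy $\omega_k=\alpha_k(1+\omega_{k+1})$. Hence, for any sequence
$x_k$, the sequence $\hat x_k=x_k+\omega_k(x_k-x_{k-1})$ satisfies
\begin{equation}\label{shift}
\hat x_{k+1}-\hat x_k
=(1+\omega_{k+1})\bigl(x_{k+1}-x_k-\alpha_k(x_k-x_{k-1})\bigr).
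\end{equation}
In particular $\hX^k=X^k+\omega_k\Delta_k$ obeys
\begin{equation}\label{hat}
\hX^{k+1}=\hX^k-s_kD^k,\qquad s_k=(1+\omega_{k+1})t_k\in[c\mu_k,C\mu_k].
\end{equation}

The sequence $\mu_k$ is nonincreasing, but it may drop abruptly. Fix
$q\in(\bar\alpha,1)$ and put $\nu_k=\max_{0\le j\le k}q^{k-j}\mu_j$. Then
$\nu_{k+1}=\max\{q\nu_k,\mu_{k+1}\}\le\nu_k$. Either $\nu_{k+1}=q\nu_k$ or
$q\nu_k\le\mu_k$, and therefore
\begin{equation}\label{tele}
\nu_k^2\le q^{-2}\mu_k^2+(1-q^2)^{-1}(\nu_k^2-\nu_{k+1}^2).
\end{equation}
By \eqref{rec},
$\|\Delta_{k+1}\|\le C\sum_{j\le k}\bar\alpha^{k-j}\mu_j\le C\nu_k
\le Cq^{-1}\nu_{k+1}$. Thus
\begin{equation}\label{near}
X^{k-1},\ X^{k+1},\ Y^k,\ Z^k\text{ and }\hX^k
\text{ lie within distance }C\nu_k\text{ of }X^k .
\end{equation}

Call $j\ge1$ a \emph{starting index} if $j=1$ or the test in Step 3 fails at
$k=j-1$. Let $j^+\le\infty$ be the next starting index. Then
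\begin{equation}\label{run}
\mu_k=\mu_0j^{-\sigma}\quad(j\le k<j^+),\qquad
H_{k+1}\le H_k-\gamma\mu_j^2\quad(j\le k<j^+-1).
\end{equation}
In this range $\nu_k\le\max\{\mu_j,q^{k-j}\mu_0\}$. So there is $C_*>0$ such
that
\begin{equation}\label{late}
\nu_k=\mu_j\quad\text{and}\quad 0\le H_k-\F(X^k)\le C\mu_j
\qquad\text{if }j+C_*\log(j+1)\le k<j^+ .
\end{equation}

\begin{lemma}\label{lem:bdd}
The sequence $\{X^k\}$ is bounded. With $\varsigma=\min\{\sigma,1/2\}$,
\[
\mu_0k^{-\sigma}\le\mu_k\le\nu_k\le Ck^{-\varsigma}\qquad(k\ge1).
\]
In particular $\sum\mu_k=\infty$ and $k^{-2\varsigma}=o(\mu_k)$.
\end{lemma}

\begin{proof}
Since $\Phi$ is bounded, the convex function $f$ has bounded sublevel sets.
Hence $f(X)\ge c\|X\|-C$. We have $\ip{N^k}{X^{k+1}}\ge0$. Together with
\eqref{subgrad} at $P=0$ and \eqref{near}, this gives
$\ip{D^k}{\hX^k}\ge c\|\hX^k\|-C$. By \eqref{hat},
\[
\|\hX^{k+1}\|^2\le\|\hX^k\|^2-s_k(c\|\hX^k\|-C).
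\]
So the norm decreases outside a fixed ball. The steps are bounded, and therefore
$\{\hX^k\}$ and $\{X^k\}$ are bounded.

Now $H_k$ is bounded in the range \eqref{late}, uniformly in $j$. By
\eqref{run},
$j^+\le j+C\log(j+1)+Cj^{2\sigma}\le Cj^{\max\{1,2\sigma\}}$. For $j\le k<j^+$
this gives $\mu_0k^{-\sigma}\le\mu_k\le Ck^{-\varsigma}$. The bound on $\nu_k$
follows from its definition.
\end{proof}

The next estimate is the usual descent inequality; see \cite[Lemma 5]{ZY}. It is
not used in cases (a) and (d) of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:desc}
Put $p_k=|\alpha_kh_k-\beta_k\tilde L|$. If a number $b$ satisfies
\begin{equation}\label{pen}
\lambda\Phi(X^{k+1})-\lambda\Phi(X^k)
\le\ip{N^k}{\Delta_{k+1}}+\frac{b}{2\mu_k}\|\Delta_{k+1}\|^2,
\end{equation}
then
\begin{equation}\label{desc}
\tF(X^{k+1},\mu_k)-\tF(X^k,\mu_k)\le
\frac{\tilde L\beta_k^2+p_k}{2\mu_k}\|\Delta_k\|^2
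-\frac{2h_k-b-\tilde L-p_k}{2\mu_k}\|\Delta_{k+1}\|^2 .
\end{equation}
Under \eqref{ZYcond}, $\sum\|\Delta_k\|^2/\mu_k<\infty$ and $\F(X^k)$ converges.
\end{lemma}

\begin{proof}
Smoothness and convexity at $Z^k$ give
\[
\tilde f(X^{k+1},\mu_k)-\tilde f(X^k,\mu_k)\le\ip{G^k}{\Delta_{k+1}}
+\frac{\tilde L}{2\mu_k}\|\Delta_{k+1}-\beta_k\Delta_k\|^2 .
\]
Add \eqref{pen}, substitute $D^k$ from \eqref{rec}, and use
$2|\ip{\Delta_k}{\Delta_{k+1}}|\le\|\Delta_k\|^2+\|\Delta_{k+1}\|^2$. This
proves \eqref{desc}.

Comparing $X^{k+1}$ with $X^k$ in Lemma~\ref{lem:prox} shows that \eqref{pen}
always holds with $b=h_k$. Under \eqref{ZYcond}, the first numerator in
\eqref{desc} is then at most $\alpha_kh_k$, and the second is at least
$(\alpha_k+\varepsilon)h_k\mu_k/\mu_{k+1}$. With
Definition~\ref{def:smooth}(i), we obtain
\[
0\le H_{k+1}\le H_k-\frac{\varepsilon h_k}{2\mu_{k+1}}\|\Delta_{k+1}\|^2 .
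\]
So $H_k$ converges, the series is finite, and $H_k-\F(X^k)\to0$.
\end{proof}

We now show that the penalty settles on one of the functions $\Phi_p$, whether
or not the objective decreases.

\begin{theorem}\label{thm:id}
There is $r\in\{0,\dots,n\}$ such that, for all large $k$,
\[
r_k=r\qquad\text{and}\qquad\dist(X^k,\cR_r)\le Ck^{-\varsigma}.
\]
Hence every accumulation point $\bar X$ has rank $r$ and
$\sigma_r(\bar X)\ge v$. Under \eqref{ZYcond}, moreover, $\rank X^k=r$ for all
large $k$.
\end{theorem}

\begin{proof}
Soft thresholding at level $a$ maps a vector $w$ to a vector $x$ with
$\ip{w}{x}=\|x\|^2+a\|x\|_1$, so $\|x\|\le(\|w\|-a)_+$. Also
$\|W^k-Y^k\|\le L_ft_k$. Therefore
\begin{equation}\label{tail0}
\dist(X^{k+1},\cR_p)\le\bigl(\dist(Y^k,\cR_p)-\eta t_k\bigr)_+
\qquad(p\ge r_k).
\end{equation}
Write $\delta_{p,k}=\dist(X^k,\cR_p)$. In the identity
\[
\|Y^k-P\|^2=(1+\alpha_k)\|X^k-P\|^2-\alpha_k\|X^{k-1}-P\|^2
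+\alpha_k(1+\alpha_k)\|\Delta_k\|^2,
\]
take $P\in\cR_p$ nearest to $X^k$. With \eqref{tail0} we obtain, for $p\ge r_k$,
\begin{equation}\label{tail}
\delta_{p,k+1}^2-\delta_{p,k}^2\le\alpha_k(\delta_{p,k}^2-\delta_{p,k-1}^2)
-2\eta t_k\delta_{p,k+1}+2\|\Delta_k\|^2 .
\end{equation}

\emph{Step 1: the small singular values.} Let $r=\limsup r_k$ and
$\delta_k=\delta_{r,k}$. Then \eqref{tail} holds with $p=r$ for large $k$, and
$|\delta_{k\pm1}-\delta_k|\le C\nu_k$. Put
$B_k=\delta_k^2+\omega_k(\delta_k^2-\delta_{k-1}^2)+C_0\nu_k^2$. If $C_0$ is
large, \eqref{shift} and \eqref{tele} give
\[
\tfrac12\delta_k^2\le B_k\le2\delta_k^2+C\nu_k^2,\qquad
B_{k+1}\le B_k-c\mu_k\delta_k+C\mu_k^2 .
\]
Fix a large $M$. If $k^{2\varsigma}B_k\ge M$, then $\delta_k\ge\sqrt{B_k}/2$,
and the term $C\mu_k^2$ is at most half of $c\mu_k\delta_k$. Since $B_k$ is
bounded, we get $B_{k+1}\le(1-ck^{-\sigma})B_k$. As $\sigma<1$, this implies
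$(k+1)^{2\varsigma}B_{k+1}\le k^{2\varsigma}B_k$ for large $k$. If
$k^{2\varsigma}B_k<M$, then $(k+1)^{2\varsigma}B_{k+1}\le C$. Hence
$\delta_k\le Ck^{-\varsigma}$.

\emph{Step 2: $r_k$ is eventually constant.} We may assume $r\ge1$. Put
$y_k=\sigma_r(X^k)$ and $u_k=y_k^2-y_{k-1}^2$, so that $u_k\to0$. We have
$\delta_{r-1,k}^2=y_k^2+\delta_k^2=y_k^2+o(t_k)$. So \eqref{tail} with $p=r-1$
shows that, for large $k$,
\begin{equation}\label{mono}
y_k<v\ \text{ and }\ y_{k+1}\ge v/2
\quad\Longrightarrow\quad u_{k+1}\le\bar\alpha(u_k)_+ .
\end{equation}
By the choice of $r$, $y_k\ge v$ infinitely often. Suppose also $y_k<v$
infinitely often. Then there are arbitrarily large $a<b$ with $y_{a-1}\ge v$,
$y_b\ge v$, and $y_k<v$ for $a\le k<b$. Let $a'\ge a$ be the least index such
that $y_k\ge v/2$ for $a'<k\le b$. By \eqref{mono},
\[
0<y_b^2-y_{a'}^2\le\frac{\bar\alpha}{1-\bar\alpha}(u_{a'})_+ .
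\]
If $a'=a$, the right side is zero. If $a'>a$, then $y_{a'}<v/2$, so the middle
term exceeds $3v^2/4$, while the right side tends to zero. Both cases are
impossible. Hence $r_k=r$ for large $k$.

\emph{Step 3: the exact rank.} Assume \eqref{ZYcond}. By Lemma~\ref{lem:desc},
Remark~\ref{rem:ZY} and $\sum\mu_k=\infty$,
\[
\liminf_{k\to\infty}
(\|\Delta_{k-2}\|+\|\Delta_{k-1}\|+\|\Delta_k\|)/\mu_k=0 .
\]
If $\rank X^{k+1}>r=r_k$, then $\|N^k\|\ge\lambda/v$, and \eqref{rec} gives
$\|\Delta_{k+1}-\alpha_k\Delta_k\|\ge\eta t_k$. So there are arbitrarily large
$k$ with $X^{k-1},X^k\in\cR_r$. For such $k$, let $P\in\cR_r$ be nearest to
$Y^k$. Then $\sigma_r(P)\ge v/2$ and $N=Y^k-P\in\mathcal N(P)$. By
\eqref{normal},
\[
\|N\|^2=(1+\alpha_k)\ip{N}{X^k-P}-\alpha_k\ip{N}{X^{k-1}-P}\le C\|N\|\nu_k^2 .
\]
Thus $\|N\|\le\eta t_k$ for large $k$, and \eqref{tail0} gives
$X^{k+1}\in\cR_r$. Induction completes the proof.
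\end{proof}

In place of $H_k$ we use a Moreau envelope, following the idea of \cite{DD}. Put
$\rho=\lambda/v^2$, $\F_r=f+\lambda\Phi_r$ and
\[
e(X)=\min_P\{\F_r(P)+3\rho\|P-X\|^2\}.
\]
The function $e$ is Lipschitz and $0\le e\le\F_r$. Let $P^k$ attain the minimum
at $X=\hX^k$, and put
\[
e_k=e(\hX^k),\qquad R_k=\|P^k-\hX^k\|,\qquad\Gamma_k=|\F(X^k)-e_k| .
\]
For large $k$ we have $\F(X^k)=\F_r(X^k)$, and so
\begin{equation}\label{ebelow}
e_k\le\F(X^k)+C\nu_k .
\end{equation}

\begin{lemma}\label{lem:env}
For all large $k$ and all $P$,
\begin{equation}\label{weak}
\lambda\Phi_r(P)\ge\lambda\Phi_r(X^{k+1})+\ip{N^k}{P-X^{k+1}}
-\rho\|P-X^{k+1}\|^2 .
\end{equation}
Moreover, there are $C_0,c_1,C_1>0$ such that $E_k=e_k+C_0\nu_k^2$ satisfies,
for all large $k$,
\begin{equation}\label{key}
E_{k+1}\le E_k-c_1\mu_k(\Gamma_k+R_k^2)+C_1\mu_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar t=1/(2\rho)$ and $W=X^{k+1}+\bar tN^k$. The matrix $W$ is diagonal in
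the singular vectors of $W^k$. By Theorem~\ref{thm:id}, for large $k$ its first
$r$ diagonal entries are at least $v$. The others are nonincreasing and at most
$\sigma_{r+1}(X^{k+1})+v/2\le v$. Lemma~\ref{lem:prox} applied to $(W,\bar t,r)$
therefore returns $X^{k+1}$. The resulting minimality is \eqref{weak}.

Add \eqref{subgrad} and \eqref{weak} at $P=P^k$. By \eqref{near} and then
\eqref{ebelow},
\[
\ip{D^k}{P^k-\hX^k}\le\F_r(P^k)-\F(X^k)+2\rho R_k^2+C\nu_k
\le-\Gamma_k-\rho R_k^2+C\nu_k .
\]
Using $P^k$ in the definition of $e_{k+1}$ gives
\[
e_{k+1}\le e_k+6\rho s_k\ip{D^k}{P^k-\hX^k}+3\rho s_k^2\|D^k\|^2
\le e_k-c\mu_k(\Gamma_k+R_k^2)+C\nu_k^2 .
\]
Now apply \eqref{tele}.
\end{proof}

\begin{corollary}
For every $\sigma\in(0,1)$, with $\partial$ the Clarke subdifferential,
\[
\min_{K\le k<2K}\bigl\{\|X^k-P^k\|+\dist(0,\partial\F_r(P^k))\bigr\}
=O\bigl(K^{-\min\{\sigma,1-\sigma\}/2}\bigr).
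\]
\end{corollary}

\begin{proof}
Summing \eqref{key} gives
$\min_{K\le k<2K}R_k^2\le C(K^{\sigma-1}+K^{-\varsigma})$. It remains to use
\eqref{near} and $6\rho(\hX^k-P^k)\in\partial\F_r(P^k)$.
\end{proof}

We can now prove the main convergence result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1}--\ref{A4} hold, together with one of the following:
\begin{enumerate}[\rm(a)]
\item $\sigma>1/2$;
\item the parameters satisfy \eqref{ZYcond};
\item $(\alpha_k,\beta_k,h_k)=(\alpha,\beta,h)$ for all $k$, and
$h>\dfrac{\tilde L}2\max\Bigl\{\dfrac{(1-\beta)^2}{1-\alpha},
\dfrac{(1+\beta)^2}{1+\alpha}\Bigr\}$;
\item the values of $\F$ at lifted stationary points form a set with empty
interior, which is the case if $f$ is semialgebraic.
\end{enumerate}
Then $\F(X^k)$ converges, and every accumulation point of the whole sequence
$\{X^k\}$ is a lifted stationary point of \eqref{prob}.
\end{theorem}

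\begin{proof}
We first observe the following.
\begin{quote}
$(*)$ If $\hX^{k_i}\to\bar X$ and $R_{k_i}\to0$, then $\bar X$ is lifted
stationary and $E_{k_i}\to\F(\bar X)$.
\end{quote}
Indeed, $P^{k_i}\to\bar X$, so
$e(\bar X)=\lim e_{k_i}=\F_r(\bar X)=\F(\bar X)$. Thus $\bar X$ minimizes
$\F_r+3\rho\|\cdot-\bar X\|^2$. Restricting to $\cR_r$ gives \eqref{minorant},
and Theorem~\ref{thm:id} and Lemma~\ref{lem:stat} apply.

\emph{Reduction to the convergence of $E_k$.} Suppose $E_k\to\zeta$, and let
$\bar X$ be an accumulation point. Assume that no subsequence as in $(*)$ tends
to $\bar X$. Then there is $\epsilon>0$ such that $R_k\ge\epsilon$ whenever $k$
is large and $\|\hX^k-\bar X\|\le2\epsilon$. For these $k$, \eqref{key} gives
$E_{k+1}\le E_k-c_1\epsilon^2\mu_k/2$. Take a large $a$ with
$\|\hX^a-\bar X\|\le\epsilon$. Since $\sum\mu_k=\infty$ and $E_k\ge0$, there is
a first $b>a$ with $\|\hX^b-\bar X\|>2\epsilon$. By \eqref{hat},
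$\sum_{k=a}^{b-1}\mu_k\ge c\epsilon$, so $E_a-E_b\ge c\epsilon^3$. This
contradicts the convergence of $E_k$. Hence every accumulation point is lifted
stationary and has value $\zeta$, which proves both assertions. It remains to
show that $E_k$ converges.

\emph{Case (a).} For a starting index $j$, call the indices in $[2j,j^+)$
\emph{late}. If $k$ is not late, then $\mu_k\le Ck^{-\sigma}$, and so
$E_{k+1}-E_k\le Ck^{-2\sigma}$.

For late indices we use the decrease test. Let $j$ be large. By \eqref{late} and
\eqref{ebelow},
\[
E_k-C\mu_j\le H_k\le E_k+\Gamma_k+C\mu_j\qquad(2j\le k<j^+).
\]
Let $2j\le a\le b<j^+$. By \eqref{key}, $E_k$ decreases as long as
$\Gamma_k>C_1\mu_j/c_1$. So either $E_b\le E_a$, or there is a first
$a'\in[a,b]$ with $\Gamma_{a'}\le C_1\mu_j/c_1$, and $E_{a'}\le E_a$. In the
second case \eqref{run} gives $H_b\le H_{a'}$, whence $E_b\le E_{a'}+C\mu_j$. In
both cases $E_b-E_a\le Cj^{-\sigma}$. By \eqref{key}, this extends to $b=j^+$.

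Let $\mathcal J$ be the set of starting indices with $j^+>2j$. Each element of
$\mathcal J$ is more than twice the preceding one, so
$\sum_{j\in\mathcal J}j^{-\sigma}<\infty$. Since $2\sigma>1$,
\[
\sup_{b\ge a}(E_b-E_a)\le C\sum_{k\ge a}k^{-2\sigma}
+C\sum_{j\in\mathcal J,\ j^+>a}j^{-\sigma}\longrightarrow0\qquad(a\to\infty).
\]
As $E_k$ is bounded, it converges.

\emph{Cases (b) and (c).} It suffices to show that $\F(X^k)$ has a limit
$\zeta$. Indeed, \eqref{ebelow} then gives $\limsup E_k\le\zeta$. If
$E_k\le\zeta-\epsilon$ for some large $k$, then $\Gamma_k\ge\epsilon/2$ and
$E_{k+1}\le E_k-c_1\epsilon\mu_k/4$. By induction $E_k\to-\infty$, which is
impossible.

In case (b), $\F(X^k)$ converges by Lemma~\ref{lem:desc}. In case (c) we may
assume $\sigma\le1/2$, so that $\mu_k$ and $\nu_k$ are both of order
$k^{-\sigma}$. Put $p=|\alpha h-\beta\tilde L|$. The hypothesis is equivalent to
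$2h-\tilde L-p>\tilde L\beta^2+p$. By \eqref{weak} at $P=X^k$, inequality
\eqref{pen} holds for large $k$ with $b=2\rho\mu_k\to0$. Define
\[
V_k=\tF(X^k,\mu_k)+\frac{\tilde L\beta^2+p}{2\mu_k}\|\Delta_k\|^2 .
\]
From \eqref{desc} and $\|\Delta_{k+1}\|^2\le C\mu_k\mu_{k+1}$ we get
$V_{k+1}\le V_k+C(\mu_k-\mu_{k+1})$ for large $k$. So $V_k$ converges, and
$V_k-\F(X^k)\to0$.

\emph{Case (d).} We use the level-crossing argument of stochastic approximation
\cite{BHS,DDKL}. Suppose $\liminf E_k<\limsup E_k$. Choose $\zeta$ strictly
between them that is not the value of a lifted stationary point. By $(*)$, there
is $\epsilon>0$ such that $R_k\ge\epsilon$ for all large $k$ with
$|E_k-\zeta|\le\epsilon$. By \eqref{key}, for large $k$ the inequality
$E_k\le\zeta$ then implies $E_{k+1}\le\zeta$. This is a contradiction.

Finally, let $f$ be semialgebraic. By \eqref{minorant}, a lifted stationary
point of rank $p$ is a critical point of the sum of $f$ and the indicator
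function of $\cR_p$. A lower semicontinuous semialgebraic function has finitely
many Clarke critical values \cite{BDLS}. So the set in (d) is finite.
\end{proof}

\begin{remark}
Cases (a) and (d) make no use of $\tilde L$. They include FISTA extrapolation
with fixed restart. Case (c) allows every $\alpha=\beta\in[0,1)$ with
$h=\tilde L$, and for $\beta=0$ it is the familiar stepsize range of iPiano
\cite{Ochs}. Assumption~\ref{A3} was used only to bound the iterates. Hence
case (d) also applies to every bounded run for the $\ell_1$ matrix completion
loss tested in \cite{ZY}.
\end{remark}

\section{Sharpness of the thresholds}\label{sec:ex}

\begin{theorem}\label{thm:ex}
Let $0<\sigma\le1/2$ and $0<h<\tilde L/2$. There exist a problem \eqref{prob}
satisfying Assumptions~\ref{A1}--\ref{A3}, a smoothing function with gradient
constant $\tilde L$ and some constant $\kappa$, and inputs $X^0,\mu_0,\gamma$
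with the following property. For $\alpha_k=\beta_k=0$ and $h_k=h$, the values
$\F(X^k)$ do not converge, and $\{X^k:k\in\mathcal N^s\}$ has a continuum of
accumulation points that are not lifted stationary. The size of the matrices does
not depend on $\sigma$, $h$ or $\tilde L$.
\end{theorem}

We prescribe the iterates and then fit a loss to them. One block of $X^k$ climbs
slowly along a fractal arc, falls back along a smooth arc, and repeats this
forever. The other blocks oscillate with amplitude $O(\mu_k)$. They make the
climb compatible with convexity.

Multiplying $f,\tilde f,\lambda,\kappa,\gamma,h,\tilde L$ by a common positive
factor leaves the iterates unchanged. So we take $h=1$ and $\tilde L=L>2$. The
smoothing parameters will be
\begin{equation}\label{sched}
\mu_0=\mu_1=1,\qquad\mu_{2i}=\mu_{2i+1}=(2i)^{-\sigma}\quad(i\ge1).
\end{equation}
Call $k,l$ \emph{close} if $1/2\le k/l\le2$. For large $k,l$,
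\begin{equation}\label{gap}
\begin{aligned}
\mu_k+\mu_l&\le C|\mu_k-\mu_l|&&\text{if $k,l$ are not close},\\
\mu_l|k-l|/l&\le C|\mu_k-\mu_l|&&\text{if $k,l$ are close and $k-l$ is even}.
\end{aligned}
\end{equation}

\subsection{Interpolation by smoothing functions}

The next lemma adapts the smooth convex interpolation condition of Taylor,
Hendrickx and Glineur \cite{THG} to a family depending on $\mu$.

\begin{lemma}\label{lem:int}
Let $X^k,G^k\in\R^{m\times n}$ and $y_k\in\R$ be bounded sequences such that,
for all $k,l$,
\begin{equation}\label{int}
I_{kl}:=y_k-y_l-\ip{G^l}{X^k-X^l}-\frac{\mu_l}{2L}\|G^k-G^l\|^2
\ge-C|\mu_k-\mu_l| .
\end{equation}
Then there are a convex Lipschitz function $f\ge\|\cdot\|$, a smoothing function
$\tilde f$ with $\tilde L=L$ and $\bar\mu=1$, and a constant $C_2$ such that
$\tilde f(X^k,\mu_k)=y_k+C_2$ and $\nabla\tilde f(X^k,\mu_k)=G^k$ for all $k$.
\end{lemma}

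\begin{proof}
Put $P_k=X^k-\mu_kG^k/L$ and
$\ell_k(X)=y_k+\frac{\mu_k}{2L}\|G^k\|^2+\ip{G^k}{X-X^k}$. Expansion gives
$\ell_k(P_k)-\ell_l(P_k)=I_{kl}+O(|\mu_k-\mu_l|)$. Define
\[
f_\mu(X)=\max\Bigl\{\|X\|,\
C_2+\sup_l\bigl(\ell_l(X)-C_2|\mu-\mu_l|\bigr)\Bigr\}.
\]
This function is convex, Lipschitz in $X$ with constant
$L_f=\max\{1,\sup\|G^l\|\}$, and $C_2$-Lipschitz in $\mu$. For large $C_2$ we
have $f_{\mu_k}(P_k)=C_2+\ell_k(P_k)$, so $G^k\in\partial f_{\mu_k}(P_k)$. Set
$f=\tilde f(\cdot,0)=f_0$ and, for $\mu>0$,
\[
\tilde f(X,\mu)=\min_P\Bigl\{f_\mu(P)+\frac L{2\mu}\|P-X\|^2\Bigr\}
=\max_{\|G\|\le L_f}\Bigl\{\ip GX-f_\mu^*(G)-\frac\mu{2L}\|G\|^2\Bigr\}.
\]
The first formula gives Definition~\ref{def:smooth}(ii). The second is also
valid at $\mu=0$, and gives (i) with any $\kappa\ge C_2+L_f^2/(2L)$. At
$(X^k,\mu_k)$ the minimum is attained at $P_k$. This gives the stated value and
gradient.
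\end{proof}

\subsection{The slow block}

For $w\in\R^{n_0}\setminus\{0\}$ put $\Pi(w)=ww^T/\|w\|^2$, and let
\[
Q(x)=\Pi\bigl(\cos\tfrac x2,\sin\tfrac x2,0,\dots,0\bigr).
\]
The following lemma is proved in the Appendix. In it, $F_k$ is the height of
$S_k$, the sequence $\tau_k$ measures progress during the climbs, and
$\varphi_k$ records the first-order defect that the climbs create in
\eqref{int}.

\begin{lemma}\label{lem:slow}
For some absolute $n_0$ there are rank-one orthogonal projectors
$S_k\in\R^{n_0\times n_0}$, numbers $F_k\in[0,1]$ and $\tau_k,\varphi_k\in\R$,
and $\bar\tau>0$ with the following properties. Put
\[
g_k=(S_k-S_{k+1})/\mu_k,\qquad\Xi_{kl}=F_k-F_l-\ip{g_l}{S_k-S_l}.
\]
Then, for all large $k$ and $l$:
\begin{enumerate}[\rm(i)]
\item $\|g_k\|\le C$, $|F_{k+1}-F_k|\le\mu_k$,
$0\le\tau_{k+1}-\tau_k\le Ck^{\sigma-1}$, and
$|\varphi_{k+1}-\varphi_k|\le C(\tau_{k+1}-\tau_k)$;
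\item $|\Xi_{kl}|\le C(\|S_k-S_l\|^2+\mu_k+\mu_l)$;
\item if $k,l$ are close and $|\tau_k-\tau_l|>\bar\tau$, then
$\|S_k-S_l\|^2\ge c\mu_l$;
\item if $k,l$ are close, $k-l$ is even and $|\tau_k-\tau_l|\le\bar\tau$, then
\[
|\Xi_{kl}-\mu_l(\varphi_k-\varphi_l)|+\|g_k-g_l\|^2
\le C\bigl(\|S_k-S_l\|^2+\mu_l(\tau_k-\tau_l)^2+|\mu_k-\mu_l|\bigr).
\]
\end{enumerate}
Moreover, for every $x\in[0,\pi]$, the pair $(Q(x),\frac12(1-\cos x))$ is an
accumulation point of $\{(S_k,F_k):k\text{ odd}\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:ex}}

\emph{Step 1: the data.} We use four sequences on the complex unit circle:
\[
u^1_k=\ii^ke^{-\ii\varphi_k},\qquad u^2_k=(-1)^ke^{\ii\tau_k/\bar\tau},\qquad
u^3_k=\ii^k,\qquad u^4_k=(-1)^k .
\]
Cycles on roots of unity were used for the heavy-ball method in \cite{GTD}. Here
the slow rotation of $u^1$ cancels the first-order defect, $u^2$ controls the
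second-order error, and $u^3,u^4$ separate the residues modulo $4$.

We choose large constants in the following order: $b_2$ and $\Lambda\ge1$, then
an even index $k_1$ with $\Lambda^2\mu_{k_1}\le1/2$, then $b_3$, then $b_4$. Put
\[
z_k=\bigl(\mu_ku^1_k,\ b_2\mu_ku^2_k,\ b_3\mu_ku^3_k,\
b_4\min\{\mu_k,\mu_{k_1}\}u^4_k\bigr)\in\mathbb C^4=\R^8 .
\]
Let $M=1+\sup\|z_k\|$ and $\Lambda_k=\min\{\Lambda,1/(2\mu_k)\}$. With
$m=n=n_0+8$, define the bounded sequences
\begin{align*}
X^k&=\diag\bigl(S_k,\ MI_8+\mathscr D(z_k)\bigr),\\
G^k&=\diag\bigl(g_k-\Lambda_k(I-S_{k+1}),\ \mathscr D(z_k-z_{k+1})/\mu_k\bigr),\\
y_k&=(1-\Lambda\mu_k)F_k+(-1)^k\mu_k .
\end{align*}

\emph{Step 2: the contributions to \eqref{int}.} Write $a\succeq b$ if
$a\ge b-C'|\mu_k-\mu_l|$, where $C'$ may depend on $b_2,\Lambda,k_1,b_3,b_4$. In
Steps 2 and 3, the constants $C$ and those in $O(\cdot)$ do not depend on these
five numbers. We must show $I_{kl}\succeq0$. Split
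\[
I_{kl}=I^0_{kl}+I^1_{kl}+b_2^2I^2_{kl}+b_3^2I^3_{kl}+b_4^2I^4_{kl},
\]
where $I^0_{kl}$ contains the values $y$ and the slow block, and $I^p_{kl}$
comes from the $p$th complex coordinate of $z$.

Let $k,l\ge k_1$. The slow block of $G^l$ equals
$(1-\Lambda\mu_l)g_l-\Lambda(I-S_l)$, and
$\ip{I-S_l}{S_k-S_l}=\frac12\|S_k-S_l\|^2$. Since $L>2$ and
$\Lambda^2\mu_l\le1$,
\begin{equation}\label{I0}
I^0_{kl}\succeq(1-\Lambda\mu_l)\Xi_{kl}
+\bigl(\tfrac\Lambda2-1\bigr)\|S_k-S_l\|^2
-\mu_l\|g_k-g_l\|^2+(-1)^k\mu_k-(-1)^l\mu_l .
\end{equation}
For large $\Lambda$, Lemma~\ref{lem:slow}(i),(ii) and the definition of $z_k$
give
\begin{equation}\label{rough}
I^p_{kl}\succeq-C(\mu_k+\mu_l)\qquad(0\le p\le4).
\end{equation}

Suppose also that $k,l$ are close. Let $\zeta_p=\ii$ for $p=1,3$ and
$\zeta_p=-1$ for $p=2,4$. Since $\sigma\le1/2$, Lemma~\ref{lem:slow}(i) gives
\[
(\mu_ku^p_k-\mu_{k+1}u^p_{k+1})/\mu_k=(1-\zeta_p)u^p_k+O(k^{-1/2}).
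\]
Write $u^p_k/u^p_l=e^{\ii\psi}$ and $\epsilon=1-2/L>0$. Substitution yields
\begin{equation}\label{Ip}
I^p_{kl}=\mu_l\Theta_p(\psi)
+O\bigl(|\mu_k-\mu_l|+\mu_ll^{-1/2}|u^p_k-u^p_l|+\mu_l/l\bigr),
\end{equation}
where
\[
\Theta_p(\psi)=\ip{1-\zeta_p}{1-e^{\ii\psi}}
-\frac{|1-\zeta_p|^2}{L}(1-\cos\psi)
=\begin{cases}\sin\psi+\epsilon(1-\cos\psi),&p=1,3,\\
2\epsilon(1-\cos\psi),&p=2,4.\end{cases}
\]

\emph{Step 3: verification of \eqref{int}.} Let $k\ne l$, and suppose first that
$k,l\ge k_1$. If $k,l$ are not close, \eqref{rough} and \eqref{gap} give
$I_{kl}\succeq0$. For close pairs there are three cases.

\emph{Case $k-l\equiv0\pmod4$.} Here $|u^p_k-u^p_l|\le C|k-l|l^{-1/2}$. By
\eqref{gap}, the errors in \eqref{Ip} are $O(|\mu_k-\mu_l|)$. Put
$\varphi=\varphi_k-\varphi_l$ and $\tau=\tau_k-\tau_l$. Then
\begin{align*}
I_{kl}\succeq{}&(1-\Lambda\mu_l)\Xi_{kl}-\mu_l\sin\varphi-\mu_l\|g_k-g_l\|^2\\
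&+\bigl(\tfrac\Lambda2-1\bigr)\|S_k-S_l\|^2
+2\epsilon b_2^2\mu_l\bigl(1-\cos(\tau/\bar\tau)\bigr).
\end{align*}
If $|\tau|>\bar\tau$, the first line is at least $-C\|S_k-S_l\|^2$ by
Lemma~\ref{lem:slow}(i)--(iii). So $I_{kl}\succeq0$ for large $\Lambda$. If
$|\tau|\le\bar\tau$, we use
\[
|\varphi-\sin\varphi|\le\varphi^2\le C\tau^2,\qquad
\mu_l^2|\varphi|\le C\mu_l|k-l|/l\le C|\mu_k-\mu_l| .
\]
By Lemma~\ref{lem:slow}(iv), the first line is
$\succeq-C(\|S_k-S_l\|^2+\mu_l\tau^2)$. Also
$1-\cos(\tau/\bar\tau)\ge\tau^2/(3\bar\tau^2)$. So $I_{kl}\succeq0$ for large
$b_2$ and $\Lambda$, which we now fix.

\emph{Case $k-l\equiv2\pmod4$.} If $k_1$ is large, \eqref{Ip} with $\psi=\pi$
gives $I^3_{kl}\succeq\epsilon\mu_l$. Since $u^4_k=u^4_l$, \eqref{Ip} and
\eqref{gap} give $I^4_{kl}\succeq0$. By \eqref{rough}, $I_{kl}\succeq0$ for
large $b_3$.

\emph{Case $k-l$ odd.} If $k_1$ is large, \eqref{Ip} gives
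$I^4_{kl}\succeq\epsilon\mu_l$. By \eqref{rough}, $I_{kl}\succeq0$ for large
$b_4$.

It remains to treat $\min\{k,l\}<k_1$. If $\mu_k\ne\mu_l$, then $|\mu_k-\mu_l|$
is bounded below and $I_{kl}$ is bounded, so $I_{kl}\succeq0$. Otherwise
$\{k,l\}=\{2i,2i+1\}$ with $2i+2\le k_1$. For these finitely many pairs, direct
computation gives $I^4_{kl}=4\epsilon\mu_{k_1}^2/\mu_l>0$. Enlarging $b_4$ makes
$I_{kl}\ge0$. This proves \eqref{int}.

\emph{Step 4: the sequence is a run of Algorithm 1.} Take $f$ and $\tilde f$
from Lemma~\ref{lem:int}. Let $v=1/2$, and choose $\lambda$ with
$\lambda/v>\max\{L_f,\Lambda\}$. Then Assumptions~\ref{A1}--\ref{A3} hold. Each
$X^k$ has exactly nine nonzero singular values, all at least $1$. So
$r_k=\Phi(X^k)=9$. Moreover,
\[
X^k-\mu_kG^k=X^{k+1}+\diag\bigl(\mu_k\Lambda_k(I-S_{k+1}),0\bigr).
\]
The additional singular values equal $\mu_k\Lambda_k$, which is at most $1/2$
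and less than $\mu_k\lambda/v$. Step 2 of the algorithm removes them and returns
$X^{k+1}$.

We check that Step 3 of the algorithm produces \eqref{sched}. At $k=0$ both
outcomes give $\mu_1=1$. For $k\ge1$,
\[
H_{k+1}-H_k=a_k-\kappa(\mu_{k-1}-\mu_k),\qquad
a_k=\tilde f(X^{k+1},\mu_k)-\tilde f(X^k,\mu_{k-1}).
\]
Here $a_k=y_{k+1}-y_k+o(\mu_k)=F_{k+1}-F_k-2(-1)^k\mu_k+o(\mu_k)$. So
$(-1)^ka_k\le-\mu_k/2$ for large $k$.

For odd $k$ we have $\mu_{k-1}=\mu_k$. Choose $\gamma$ so large that
$a_k>-\gamma\mu_k^2$ for all odd $k$. Then the test fails at every odd $k$, for
any $\kappa$. For even $k\ge2$ we have $\mu_{k-1}>\mu_k$, and
$a_k\le-\gamma\mu_k^2$ with finitely many exceptions. Lemma~\ref{lem:int}
permits any large $\kappa$, and we choose it so that the test also succeeds at
the exceptions. Thus the algorithm generates \eqref{sched}, and $\mathcal N^s$
is the set of odd positive integers.

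\emph{Step 5: the accumulation points.} By Lemma~\ref{lem:slow}, each
$\bar X(x)=\diag(Q(x),MI_8)$ with $x\in[0,\pi]$ is an accumulation point of
$\{X^k:k\in\mathcal N^s\}$. Passing to the limit in
$\tilde f(X^k,\mu_k)=y_k+C_2$ gives
\[
f(\bar X(x))=C_2+\tfrac12(1-\cos x).
\]
So $\F(X^k)$ does not converge. The curve $\bar X(\cdot)$ is smooth and consists
of matrices of rank nine. For $0<x<\pi$ the derivative of $f$ along it is
nonzero, so \eqref{minorant} fails. By Lemma~\ref{lem:stat}, $\bar X(x)$ is not
lifted stationary. \qed

\section{Conclusions}\label{sec:concl}

The GIMSPG algorithm has only lifted stationary accumulation points, for all
problems and smoothing functions considered here and all parameters in
Assumption~\ref{A4}, exactly when $\sigma>1/2$. For $\sigma\le1/2$ and no
extrapolation, the critical stepsize constant is $h=\tilde L/2$. We have not
settled the boundary value $h=\tilde L/2$, nor the exact region of
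$(\alpha,\beta,h)$ for $\sigma\le1/2$ with nonzero extrapolation. The
counterexample uses a specially built loss and smoothing function. By
Theorem~\ref{thm:main}(d), no such example has a semialgebraic loss.

\appendix
\section{Appendix: proof of Lemma~\ref{lem:slow}}

\emph{The two arcs.} Assouad's theorem \cite{Assouad} states that if $(E,d)$ is
a doubling metric space and $0<p<1$, then $(E,d^p)$ has a bi-Lipschitz embedding
into a Euclidean space. Apply it to $\R/\mathbb Z$ with $p=1/2$. We obtain
$\xi:[0,1]\to\R^{n_0-2}$ with $\xi(0)=\xi(1)=0$ and
\[
c\dist(a-a',\mathbb Z)\le\|\xi(a)-\xi(a')\|^2\le C\dist(a-a',\mathbb Z).
\]
Put $w(a)=(1-a,a,\xi(a))$ and $A(a)=\Pi(w(a))$. Then $A(0)=Q(0)$ and
$A(1)=Q(\pi)$. The map $\Pi$ is smooth and bi-Lipschitz on bounded subsets of
the hyperplane $w_1+w_2=1$. For $x\in[0,\pi]$, $Q(x)$ has the form
$\Pi(1-a',a',0)$ with $a'\in[0,1]$. Hence
\begin{equation}\label{arc}
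c|a-a'|\le\|A(a)-A(a')\|^2\le C|a-a'|,\qquad
\|A(a)-Q(x)\|^2\ge c\min\{a,1-a\}.
\end{equation}
Also, $Q$ is bi-Lipschitz on $[0,\pi]$.

Fix a large even $j_0$. The sequence $(S_k,F_k)$ starts at $(Q(0),0)$ and moves
only on the intervals $[K,2K]$, where $K=8^j$ and $j\ge j_0$. For even $j$ it
climbs to $(Q(\pi),1)$, and for odd $j$ it falls to $(Q(0),0)$.

\emph{Climbs.} Put $J=\lceil K^\sigma\rceil$, $\omega=J/K$ and
$\chi(s)=3s^2-2s^3$. For integers $0\le i<J$ and $s\in[0,1]$, define
\[
S(i+s)=\Pi\bigl((1-\chi(s))\,w(i/J)+\chi(s)\,w((i+1)/J)\bigr).
\]
Extend $S$ by constants outside $[0,J]$. Then $S$ is $C^1$, and both $\|S'\|$
and the Lipschitz constant of $S'$ are at most $CJ^{-1/2}$. For $K\le k\le2K$
set $F_k=(k-K)/K$ and $S_k=S(JF_k)$. Here $\mu_k$ is of order $1/J$, and
$\omega\le C\mu_k$ because $\sigma\le1/2$. Therefore
\begin{equation}\label{climb1}
\|S_k-A(F_k)\|+\|g_k\|\le C\sqrt{\mu_k}\qquad(K\le k<2K).
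\end{equation}
We call these $k$ \emph{climbing indices}.

Let $\tau_0=\varphi_0=0$. For $K-1\le k<2K$ in a climb, set
\[
\tau_{k+1}-\tau_k=\omega,\qquad
\varphi_{k+1}-\varphi_k=\frac{F_{k+1}-F_k-\ip{g_k}{S_{k+1}-S_k}}{\mu_k}.
\]
At all other steps, $\tau_k$ and $\varphi_k$ stay constant. The bounds on $S'$
and $\mu_{k+1}/\mu_k=1+O(1/K)$ show that, on a climb and on the two adjacent
resting periods,
\begin{equation}\label{climb2}
\frac{\|S_{k+1}-S_k\|+\|g_{k+1}-g_k\|}{\sqrt{\mu_k}}
+|\varphi_{k+1}-\varphi_k|\le C(\tau_{k+1}-\tau_k)
\qquad(K/3\le k\le5K).
\end{equation}

\emph{Falls.} Set $x_K=\pi$, $x_{K+1}=\pi-K^{-3}$, $x_{2K}=0$, and
\[
x_{k+1}=x_k-\arcsin(\mu_k\sin x_k)\qquad(K<k<2K-1).
\]
Put $S_k=Q(x_k)$ and $F_k=\frac12(1-\cos x_k)$. In the recursion, $x_k-x_{k+1}$
lies between $\mu_k\sin x_k$ and $2\mu_k\sin x_k$. So $x_k$ stays in $(0,\pi)$,
and $\log\tan(x_k/2)$ drops by at least $\mu_k/2$ per step. Its initial value is
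$O(\log K)$ and the total drop is at least $cK^{1-\sigma}$. Hence
$x_{2K-1}\le K^{-3}$ if $j_0$ is large. The steps of $x_k$ tend to zero, which
proves the last assertion of the lemma.

During the resting periods put $x_k=0$ or $x_k=\pi$, so that $S_k=Q(x_k)$ at all
nonclimbing indices. The function
\[
\Psi(x,\mu)=\bigl(Q(x)-Q(x-\arcsin(\mu\sin x))\bigr)/\mu
\]
extends smoothly to $[0,\pi]\times[0,1/2]$ and vanishes for $x\in\{0,\pi\}$. At
large nonclimbing indices, $g_k=\Psi(x_k,\mu_k)+O(k^{-2})$. The error occurs
only at the first and last steps of a fall. From
$\ip{Q(x)}{Q(x')}=\frac12(1+\cos(x-x'))$ we get
$\ip{\Psi(x,\mu)}{Q'(x)}=\frac12\sin x$, which is the derivative of
$\frac12(1-\cos x)$. Taylor's formula now gives, for large nonclimbing $k,l$,
\begin{equation}\label{fall}
|\Xi_{kl}|+\|g_k-g_l\|^2
\le C\bigl(\|S_k-S_l\|^2+|\mu_k-\mu_l|+k^{-2}+l^{-2}\bigr).
\end{equation}

\emph{Proof of (i) and (ii).} Property (i) follows from the construction,
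\eqref{climb1} and \eqref{climb2}. For (ii), put
$d^2=\|S_k-S_l\|^2+\mu_k+\mu_l$. If neither index is climbing, use \eqref{fall}.
If both are, \eqref{arc} and \eqref{climb1} give $|F_k-F_l|\le Cd^2$ and
$\|g_l\|\le Cd$, which suffices.

Now let $\{k,l\}=\{i,i'\}$, where only $i$ is climbing. Then
$\|A(F_i)-Q(x_{i'})\|\le Cd$. By \eqref{arc}, $|F_i-a|\le Cd^2$ for some
$a\in\{0,1\}$, and then $|x_{i'}-a\pi|\le Cd$. So $|F_{i'}-a|\le Cd^2$ and
$\|g_i\|+\|g_{i'}\|\le Cd$. Again (ii) follows.

\emph{Proof of (iii) and (iv).} Let $k\ne l$ be close. Suppose that the interval
between them meets no interval $[K-1,2K]$ of a climb. Then $\tau_k=\tau_l$ and
$\varphi_k=\varphi_l$. So (iii) is vacuous, and (iv) follows from \eqref{fall}
and \eqref{gap}.

Otherwise $k,l\in[(K-1)/2,4K]$ for one climb. Then
$|F_k-F_l|\ge(|\tau_k-\tau_l|-1)/J$. By \eqref{arc} and \eqref{climb1},
\[
\|S_k-S_l\|\ge\bigl(c\,(|\tau_k-\tau_l|-1)_+^{1/2}-C\bigr)J^{-1/2}.
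\]
This gives (iii) for large $\bar\tau$. Finally, the definition of $\varphi_k$
gives
\[
\Xi_{kl}-\mu_l(\varphi_k-\varphi_l)
=\pm\sum_{i=\min\{k,l\}}^{\max\{k,l\}-1}
\Bigl((\mu_i-\mu_l)(\varphi_{i+1}-\varphi_i)+\ip{g_i-g_l}{S_{i+1}-S_i}\Bigr).
\]
By \eqref{climb2}, $\|g_i-g_l\|\le C\sqrt{\mu_l}\,|\tau_k-\tau_l|$ for all $i$
between $k$ and $l$, including $i=k$. So the absolute value of the sum is at
most $C|\mu_k-\mu_l|\,|\tau_k-\tau_l|+C\mu_l(\tau_k-\tau_l)^2$. This proves
(iv). \qed

\begin{thebibliography}{99}

\bibitem{Assouad}
Assouad, P.: Plongements lipschitziens dans $\R^n$. Bull. Soc. Math. France
\textbf{111}, 429--448 (1983)

\bibitem{BHS}
Bena\"im, M., Hofbauer, J., Sorin, S.: Stochastic approximations and
differential inclusions. SIAM J. Control Optim. \textbf{44}, 328--348 (2005)

\bibitem{BC}
Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex
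regression with cardinality penalty. SIAM J. Numer. Anal. \textbf{58}, 858--883
(2020)

\bibitem{BW}
B\"ohm, A., Wright, S.J.: Variable smoothing for weakly convex composite
functions. J. Optim. Theory Appl. \textbf{188}, 628--649 (2021)

\bibitem{BDLS}
Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of
stratifiable functions. SIAM J. Optim. \textbf{18}, 556--572 (2007)

\bibitem{DaDr}
Daniilidis, A., Drusvyatskiy, D.: Pathological subgradient dynamics. SIAM J.
Optim. \textbf{30}, 1327--1338 (2020)

\bibitem{DD}
Davis, D., Drusvyatskiy, D.: Stochastic model-based minimization of weakly
convex functions. SIAM J. Optim. \textbf{29}, 207--239 (2019)

\bibitem{DDKL}
Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient
method converges on tame functions. Found. Comput. Math. \textbf{20}, 119--154
(2020)

\bibitem{GFJ}
Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the
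heavy-ball method for convex optimization. In: European Control Conference,
310--315 (2015)

\bibitem{GTD}
Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the
heavy-ball method (2023). arXiv:2307.11291

\bibitem{MJ}
Mai, V.V., Johansson, M.: Convergence of a stochastic gradient method with
momentum for non-smooth non-convex optimization. In: International Conference on
Machine Learning (2020)

\bibitem{Ochs}
Ochs, P., Chen, Y., Brox, T., Pock, T.: iPiano: inertial proximal algorithm for
nonconvex optimization. SIAM J. Imaging Sci. \textbf{7}, 1388--1419 (2014)

\bibitem{Recht}
Recht, B., Fazel, M., Parrilo, P.: Guaranteed minimum-rank solutions of linear
matrix equations via nuclear norm minimization. SIAM Rev. \textbf{52}, 471--501
(2010)

\bibitem{RZ}
R\'ios-Zertuche, R.: Examples of pathological dynamics of the subgradient method
for Lipschitz path-differentiable functions. Math. Oper. Res. \textbf{47},
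3184--3206 (2022)

\bibitem{Tao2}
Tao, M.: Counterexamples to whole-sequence convergence of variable-smoothing
full-splitting methods (2026). arXiv:2608.20859

\bibitem{Tao1}
Tao, M.: Whole-sequence convergence of variable-smoothing full-splitting methods
via a lifted Kurdyka--{\L}ojasiewicz framework (2026). arXiv:2609.28306

\bibitem{THG}
Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation
and exact worst-case performance of first-order methods. Math. Program.
\textbf{161}, 307--345 (2017)

\bibitem{Whitney}
Whitney, H.: A function not constant on a connected set of critical points. Duke
Math. J. \textbf{1}, 514--517 (1935)

\bibitem{WL}
Wu, Z., Li, M.: General inertial proximal gradient method for a class of
nonconvex nonsmooth optimization problems. Comput. Optim. Appl. \textbf{73},
129--158 (2019)

\bibitem{XLP}
Xu, J., Li, G., Pong, T.K.: Kurdyka--{\L}ojasiewicz-based convergence analysis
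with approximate weakly convex subdifferentials: bundle, quadratic penalty, and
moving balls approximation methods (2026). arXiv:2610.26263

\bibitem{YZ}
Yu, Q., Zhang, X.: A smoothing proximal gradient algorithm for matrix rank
minimization problem. Comput. Optim. Appl. \textbf{81}, 519--538 (2022)

\bibitem{ZY}
Zhang, J., Yang, X.: General inertial smoothing proximal gradient algorithm for
the relaxation of matrix rank minimization problem (2022). arXiv:2204.07303

\bibitem{ZYLZ}
Zhang, J., Yang, X., Li, G., Zhang, K.: The smoothing proximal gradient
algorithm with extrapolation for the relaxation of $\ell_0$ regularization
problem (2021). arXiv:2112.01114

\end{thebibliography}
\end{document}
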